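\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{How Much Can an Origin Delay Help?\\
Tight Bounds for Two-Level Time-to-Live Cache Trees\\
with Poisson Requests and Deterministic Leaf Timers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elsayed and Rizk observed that a fetch delay can raise the hit probability of a Time-to-Live (TTL) cache whose requests are nearly periodic. We ask by what factor a delay can reduce the miss rate, where every request that waits for a fetch counts as a miss. For one cache with renewal requests, exponential TTL and exponential delay, the largest factor is $1+e^{-2}$.

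In a hierarchy the factor is unbounded, even for Poisson requests. Consider a root with $n\ge3$ leaves, independent Poisson requests, deterministic leaf TTLs, no renewal of TTLs on hits, and a delay on the origin link only. We prove that the supremum of the factor is exactly $n$. With suitable TTLs it is approached by constant or exponential delays that are arbitrarily small compared to the inter-request time, because such delays lock the expiry times of the leaves together. For identical leaves we also show that a delay cannot turn a miss probability $q$ into less than $q^{3/2}/5$, and we construct trees and delay distributions that match this bound up to a logarithmic factor. If all TTLs of the two-level tree are exponential, the factor is at most~$3$.
\end{abstract}

\section{Introduction}

A TTL cache evicts each object when a timer attached to it runs out. Objects can therefore be analyzed one at a time, which has led to exact models of single caches and of cache hierarchies~\cite{Jung,Fofack,Berger}. These models treat the fetch of a missing object as instantaneous. In many systems, however, a fetch lasts long enough for further requests to arrive~\cite{Atre}.

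Elsayed and Rizk~\cite{ER} extended the exact analysis of cache trees to random fetch delays. Their results mostly show a loss in hit probability, with a notable exception. If the requests to a single cache are nearly periodic, a delay can shift the lifetime of a copy onto the next request, and the hit probability rises. This leaves two questions. How large can the benefit of a delay be? And does it require regular requests? The answers also tell us how far a zero-delay model can \emph{overestimate} the load on the origin server.

In this paper, we show that a hierarchy can supply the regularity itself. A leaf that keeps a popular object for a deterministic time asks its parent for a new copy almost periodically. Without delay, the phases of $n$ such leaves are independent, so a root with a short TTL performs about $n$ fetches per period. With a delay, the leaf that arrives first must wait, while those that follow are served at once and gain on it. This small bias can hold all leaves together, and one fetch per period then serves the whole tree.

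We call the ratio of the miss rates without and with delay the \emph{delay gain}. Throughout, only the origin link is delayed and hits do not renew TTLs. Our main results concern two-level trees with $n$ leaves, independent Poisson requests and deterministic leaf TTLs.
\begin{itemize}
\item For $n\ge3$ the gain is at most $n$, for all request rates, leaf TTLs, and distributions of the root TTL and the delay (Theorem~\ref{thm:n}). This bound is tight (Theorem~\ref{thm:reset}).
\item Gains arbitrarily close to $n$ arise in the long run from vanishingly small delays of any light-tailed shape, for identical leaves and a suitable exponential root TTL (Theorem~\ref{thm:small}).
\item For identical leaves with request rate $\lambda$ and TTL $T$, the gain is at most $3+\sqrt{2(1+\lambda T)}$ (Theorem~\ref{thm:sqrt}). Hence a delay can at best raise the miss probability to the power $3/2$, up to a constant factor, and this exponent is optimal (Corollary~\ref{cor:tight}).
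\end{itemize}
Three simpler bounds place these results in context. They cover the single-cache setting of~\cite{ER}, two-level trees with exponential TTLs, and trees of any depth with deterministic TTLs.

Sect.~\ref{sec:related} reviews earlier work and Sect.~\ref{sec:model} fixes the model. Sect.~\ref{sec:upper} contains the upper bounds and Sect.~\ref{sec:lower} the matching constructions. We conclude in Sect.~\ref{sec:concl} and give the deferred proofs in the appendix.

\section{Background and Related Work}\label{sec:related}

\subsection{Single Caches under Delay}

Jung et al.~\cite{Jung} and Fofack et al.~\cite{Fofack} analyze TTL caches with renewal requests, and Dehghan et al.~\cite{Dehghan} add a fetch delay $\Delta$. For Poisson requests of rate $\lambda$ and a non-renewing TTL $T$, the renewal argument gives the miss probability
\[
\frac{1+\lambda\E[\Delta]}{1+\lambda\E[\Delta]+\lambda\E[T]}\;,
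\]
which increases with the delay. For periodic requests with exponential TTL and delay, \cite{ER} derives the range of mean delays that improve the hit probability. The example plotted there, with Erlang inter-request times, raises it from about $0.61$ to $0.63$, a gain of about $1.06$.

Manohar and Williams~\cite{MW} found a related anomaly in capacity-driven caches. On a specially designed request sequence, replacing a hit by a miss lowers the total latency.

\subsection{Hierarchies and Synchronization}

Berger et al.~\cite{Berger} describe zero-delay hierarchies exactly by Markov arrival processes. The work in~\cite{ER} adds delays, and~\cite{EGR} uses that model to optimize TTLs. These methods evaluate a given instance. They do not bound the effect of the delay over all instances.

Expiry times are aligned by design when children inherit the remaining TTL of their parent~\cite{CK}. In our model, as in~\cite{ER}, every cache starts its own timer. Floyd and Jacobson~\cite{FJ} showed by simulation and an approximate Markov model that small processing delays can synchronize the timers of routers, with harmful effects. Their mechanism is the closest precursor of ours. The fact that aligned users of a shared cache need only one fill is made exact, for prescribed phases, by the gap law of Zhou et al.~\cite{Zhou}. The idea that a push on the extreme particle holds a group of random walks together is known from the Atlas model~\cite{BFK,PP}. Our comparison of the costs of entering and leaving the synchronized state follows the approach of Freidlin and Wentzell~\cite{FW}.

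\emph{Relation to \cite{ER,MW,FJ}:} The anomalies in~\cite{ER,MW} rely on the timing of the requests, whereas our requests are memoryless. In contrast to~\cite{FJ}, we prove synchronization for the exact stochastic system and determine the largest benefit it can have. We know of no earlier example with unbounded delay gain under Poisson requests, and of no earlier upper bound on the gain of a hierarchy.

\section{System Model and Problem Statement}\label{sec:model}

We follow one object in the model of~\cite{ER}, with fixed (non-renewing) TTLs and zero delay on the inner links. Unless stated otherwise, the tree consists of a root and $n$ leaves, and it starts empty.

A leaf is \emph{holding} if it has a copy, \emph{waiting} if it has asked for one, and \emph{idle} otherwise. A request at an idle leaf is \emph{forwarded} to the root. If the root holds a copy, the leaf admits it at once. Otherwise the leaf waits, and the root starts a \emph{fetch} unless one is in progress. After the delay $\Delta$, the root and all waiting leaves admit the object. Each TTL starts at admission. A request is a \emph{miss} if neither its leaf nor the root holds a copy. Thus all hits are served instantly, and all requests that wait are misses.

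Delays and root TTLs are i.i.d.\ sequences, independent of each other and of the requests. The root TTL has mean $\tau\in(0,\infty)$. In a \emph{Poisson tree}, leaf $i$ receives an independent Poisson stream of rate $\lambda_i$ and has a deterministic TTL $T_i>0$. The tree is \emph{homogeneous} if $\lambda_i=\lambda$ and $T_i=T$ for all $i$. For homogeneous trees we choose the time unit so that $\lambda=1$.

\begin{definition}
Let $m_\Delta$ be the long-run expected number of misses per unit time, and let $m_0$ be the same quantity for zero delay. Let $q_\Delta$ and $q_0$ be the corresponding miss probabilities. The delay gain is
\[
G:=\frac{m_0}{m_\Delta}=\frac{q_0}{q_\Delta}\;.
\]
\end{definition}

We have $G>1$ exactly when the delay impairment of~\cite{ER} is negative. Our problem is to find the largest possible $G$. The proofs for Poisson trees do not need the long-run limits to exist, since each bound holds for the less favorable of the upper and lower limits.

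Let $f$ be the rate of fetches. Every miss starts a fetch or arrives during one, so a homogeneous Poisson tree satisfies
\begin{equation}\label{eq:fetch}
f\le m_\Delta\le(1+n\E[\Delta])\,f\;.
\end{equation}
The following lemma describes the zero-delay baseline.

\begin{lemma}\label{lem:zero}
In a Poisson tree, let $c=\min_i(T_i+1/\lambda_i)$ and $x=\min\{\tau/c,1\}$. Then $m_0\tau\le1-(1-x)^n$. If the tree is homogeneous, then
\[
\frac{1-n\tau/T}{T+1}\le q_0\le\frac1{T+1}\;.
\]
\end{lemma}

\begin{proof}
Without delay, the forwarded requests of the leaves are independent renewal processes with mean spacings $T_i+1/\lambda_i$. This gives the upper bound on $q_0$. Attach to each forwarded request an interval that starts at the request and whose length is an independent root TTL. If the request is a miss, the root holds the object on this interval.

By the key renewal theorem, the intervals of one leaf cover a time $t$ with probability at most $x+o(1)$ as $t\to\infty$. The root holds the object for a fraction $m_0\tau$ of the time, and only at covered times. Independence gives the first claim.

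A forwarded request that lies in no earlier interval is a miss. In the homogeneous case, the intervals of the other leaves cover at most a fraction $(n-1)\tau/T$ of the forwarded requests of a leaf. Each interval of the leaf itself covers on average at most $\tau/T$ of its later forwarded requests. This gives the lower bound.
\end{proof}

\section{Upper Bounds on the Delay Gain}\label{sec:upper}

\subsection{Exponential TTLs}

We first determine the limit of the effect found in~\cite{ER}.

\begin{proposition}\label{prop:single}
A single cache with renewal requests, exponential TTL and exponential delay has $G\le1+e^{-2}$. Equality holds for periodic requests when the mean TTL and the mean delay are both half the period.
\end{proposition}

\begin{proof}
Let $X$ be the inter-request time, and let the TTL $T$ and the delay $\Delta$ have rates $\mu$ and $\nu$. By memorylessness, hits and misses form a Markov chain. A hit follows a hit with probability $h=\Prob(X<T)$ and follows a miss with probability $a=\Prob(\Delta<X<\Delta+T)$. Hence $q_0=1-h$ and $q_\Delta=(1-h)/(1-h+a)$. This gives
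\[
G-1=a-h=\E\left[\frac{\mu e^{-\mu X}-\nu e^{-\nu X}}{\nu-\mu}\right],
\]
read as a limit if $\mu=\nu$. The fraction is the average of $(y-1)e^{-y}$ over $y$ between $\mu X$ and $\nu X$. This function has its maximum $e^{-2}$ at $y=2$.
\end{proof}

With exponential TTLs the gain stays bounded in wide trees as well. The proof is in Sect.~\ref{app:exp}.

\begin{proposition}\label{prop:exp}
A two-level tree in which all TTLs are exponential has $G\le3$, for any number of leaves, any request sequences and any delay distribution.
\end{proposition}

\subsection{A Bound in Terms of the Number of Leaves}

\begin{theorem}\label{thm:n}
Every Poisson tree with $n$ leaves has $G\le\max\{n,3\}$.
\end{theorem}

\begin{proof}
Let leaf $i$ attain the minimum $c$ of Lemma~\ref{lem:zero}. Call a time \emph{covered} if the root or leaf $i$ holds the object. The leaf admits a copy only while the root holds one. Each fetch therefore accounts for a covered time of at most its root TTL plus $T_i$. At uncovered times, leaf $i$ produces misses at rate $\lambda_i$. By Wald's identity,
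\[
1\le f\,(\tau+T_i)+m_\Delta/\lambda_i\le m_\Delta(\tau+c)\;.
\]
Lemma~\ref{lem:zero} now gives $G\le(1+c/\tau)(1-(1-x)^n)$. If $\tau\ge c$, this is at most $2$. Otherwise $x=\tau/c$. The function $k\mapsto1-(1-x)^k$ is increasing, concave and zero at $k=0$. With $n'=\max\{n,3\}$ we obtain
\[
G\le\frac{1+x}{x}\cdot\frac{n'}3\bigl(1-(1-x)^3\bigr)=\frac{n'}3\,(3-2x^2+x^3)\le n'\;.\qedhere
\]
\end{proof}

For deterministic TTLs, neither depth nor adversarial requests allow more than linear growth in the size of the tree. The proof is in Sect.~\ref{app:deep}.

\begin{proposition}\label{prop:deep}
A tree of any depth with $N$ caches, positive deterministic TTLs and a delay on the origin link only has $G\le N+1$, for any request sequences and any delays.
\end{proposition}

\subsection{A Bound in Terms of the Request Rate}

A large gain requires many leaves to be idle at the same time. The randomness of the requests drives the leaves apart, and only waiting brings them back together. Waiting, in turn, causes misses. The next theorem quantifies this trade-off.

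\begin{theorem}\label{thm:sqrt}
Every homogeneous Poisson tree satisfies
\[
G\le3+\sqrt{2(1+\lambda T)}\qquad\text{and}\qquad q_\Delta\ge\tfrac15\,q_0^{3/2}\;.
\]
\end{theorem}

\begin{proof}
Let $\lambda=1$, $P=T+1$ and $p=1/P$. Let $Z_i$ and $W_i$ indicate that leaf $i$ is idle and waiting, respectively, and let $H$ indicate that the root holds the object. Write $\langle\cdot\rangle$ for the expected time average, taken along a sequence of horizons on which all averages below converge. Put $z=\langle Z_i\rangle$ and $w=\langle W_i\rangle$.

A leaf forwards requests at rate $z$, and each leads to a holding time $T$. Hence $1=Pz+w$, so that $z\le p\le z+w$. Moreover,
\begin{equation}\label{eq:q}
q_\Delta=z+w-\langle Z_iH\rangle\;,\qquad w\le q_\Delta\;.
\end{equation}

We next bound $\langle Z_1Z_2\rangle$. Give leaf $i$ a position $y_i$ modulo $P$. It equals the age of the copy if the leaf is holding, $T$ if it is idle, and $0$ if it is waiting. Thus $y_i$ moves at unit speed while the leaf is holding, rests otherwise, and jumps by $+1$ at each forwarded request. Let $u$ be the $P$-periodic function with $u(x)=x(P-x)/P$ on $[0,P]$. It is even and $1$-Lipschitz. Consider the drift of $u(y_1-y_2)$.
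\begin{itemize}
\item If neither leaf is idle, the drift is at least $-W_1-W_2$.
\item If only leaf 1 is idle, then $x=y_1-y_2\in(0,T]$ and $u(x+1)-u(x)=u'(x)-p$. The drift is $u'(x)-p-(1-W_2)u'(x)\ge-p-W_2$. The case of leaf 2 is symmetric.
\item If both are idle, the drift is $2u(1)=2-2p$.
\end{itemize}
In every case the drift is at least $2Z_1Z_2-p(Z_1+Z_2)-W_1-W_2$. Its average is zero because $u$ is bounded. Therefore
\begin{equation}\label{eq:pair}
\langle Z_1Z_2\rangle\le pz+w\;.
\end{equation}

We may assume $G>3$, so $G\le n$ by Theorem~\ref{thm:n}. Lemma~\ref{lem:zero} gives $q_\Delta\le p/G$ and $\langle H\rangle\le m_\Delta\tau\le1/G$. Let $\bar Z=\frac1n\sum_iZ_i$. By \eqref{eq:q}, the Cauchy--Schwarz inequality and \eqref{eq:pair},
\[
p^2\Bigl(1-\frac1G\Bigr)^2\le\langle\bar ZH\rangle^2\le\langle H\rangle\langle\bar Z^2\rangle\le\frac1G\Bigl(\frac pn+p^2+\frac pG\Bigr)\;.
\]
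Multiplying by $G^2/p^2$ yields $(G-1)^2\le G+2P$. Thus $G(G-3)\le2P$, which proves the first claim. The second follows from $G\le5\sqrt P$ and $P\le1/q_0$.
\end{proof}

\section{Hierarchies That Match the Bounds}\label{sec:lower}

All trees in this section are homogeneous Poisson trees with $\lambda=1$ and $n\ge2$. Starting from a time at which all leaves are holding, \emph{round} $k$ consists of the $k$th forwarded request of each leaf. For a given width $b$, a round is \emph{narrow} if its first and last requests are less than $b$ apart, and \emph{wide} otherwise. The idle periods of the leaves are independent unit exponentials. Any two of them, $\xi$ and $\xi'$, satisfy
\begin{equation}\label{eq:mgf}
\E\bigl[e^{\alpha(\xi-\xi')}\bigr]=(1-\alpha^2)^{-1}\;,\qquad0<\alpha<1\;.
\end{equation}

\subsection{Occasional Long Delays}

Our first construction chooses the delay distribution so as to reach a given gain with a small value of $\lambda T$.

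\begin{theorem}\label{thm:reset}
Let $n\ge2$, $0<\eps\le1/10$ and $T=1800\,(n/\eps)^2\ln^2(n/\eps)$. There are a deterministic root TTL and a three-valued delay of mean $2\eps/n$ for which the homogeneous Poisson tree has $G\ge(1-5\eps)n$.
\end{theorem}

\begin{proof}
Let $\ell=30\ln(n/\eps)$ and $b=2n\ell^2/\eps$, so that $T=nb/\eps$. The root TTL is $b$, and the delay is
\[
\Delta=\begin{cases}
b&\text{with probability }\theta=\eps/(nb)\;,\\
2T&\text{with probability }\theta'=\eps/(2nT)\;,\\
0&\text{otherwise.}
\end{cases}
\]
Call the end of a fetch a \emph{reset} if all leaves are waiting for it. Resets are regeneration times and are at least $T$ apart. During a fetch of length $2T$, all leaf copies expire in the first half. Whatever the past, a fetch therefore ends in a reset with probability at least $\theta'(1-ne^{-T})\ge\theta'/2$.

Count rounds from a reset, up to the next reset or the first wide round. The first request of each such round finds the root empty, because $T>b$. We call its fetch \emph{regular}. In a narrow round this fetch serves all leaves. If its delay is zero, no leaf waits, and otherwise it ends in a reset. Regular fetches are at least $T$ apart, so their rate is at most $1/T$.

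Other fetches occur only before the first reset or between a wide round and the next reset. Round $k$ is reached only if the preceding $k-1$ delays were zero. Up to a common shift, its request times are then independent sums of $k$ unit exponentials. Put $\alpha=\sqrt{\theta/2}$, so that $\alpha b=\ell$. By \eqref{eq:mgf} and a union bound, a wide round occurs in a given regeneration cycle with probability at most
\[
\sum_{k\ge1}(1-\theta)^{k-1}\,n^2e^{-\alpha b}(1-\alpha^2)^{-k}=\frac{2n^2e^{-\ell}}{\theta}\;.
\]
That a round is wide is known $b$ time units after its start, before any further fetch begins. On average at most $2/\theta'$ fetches then follow until the next reset. The expected number of irregular fetches per cycle is thus at most
\[
\frac{4n^2e^{-\ell}}{\theta\theta'}=32\,\eps^2(n/\eps)^7\ell^4e^{-\ell}\le32\cdot76\,\eps^2(n/\eps)^{-8}\le\eps\;,
\]
where we used $\ell^4e^{-\ell/2}\le76$. Hence $f\le(1+\eps)/T$, and \eqref{eq:fetch} gives $m_\Delta\le(1+\eps)(1+2\eps)/T$. Lemma~\ref{lem:zero} gives $m_0\ge n(1-\eps)/(T+1)$. The claim follows since $1/T\le\eps$.
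\end{proof}

\begin{corollary}\label{cor:tight}
For $n\ge3$, the supremum of $G$ over Poisson trees with $n$ leaves is $n$. Further, there is a sequence of homogeneous Poisson trees with $q_0\to0$ and $q_\Delta=\mathcal O\bigl(q_0^{3/2}\log(1/q_0)\bigr)$.
\end{corollary}

\begin{proof}
The first claim combines Theorems~\ref{thm:n} and~\ref{thm:reset}. For the second, fix $\eps=1/10$ and let $n\to\infty$. Then $q_0=\Theta(1/T)$ by Lemma~\ref{lem:zero}, and $G\ge n/2=\Theta(\sqrt T/\log T)$.
\end{proof}

The example does not depend on exactly deterministic timers. It also exists within the phase-type class considered in~\cite{ER}, as we show in Sect.~\ref{app:ph}.

\begin{corollary}\label{cor:ph}
For $n\ge2$ and $0<\eps\le1/10$, there is a two-level tree with $n$ identical leaves, Poisson requests, and phase-type TTLs and origin delay that has $G\ge(1-6\eps)n$.
\end{corollary}

\subsection{Vanishing Delays}

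The construction above uses rare long delays to align the leaves. We now show that they are not needed. Small delays align the leaves by themselves, although more slowly.

\begin{theorem}\label{thm:small}
Fix $n\ge2$, $K>n$, and a random variable $D\ge0$ with $\E[D]=1$ and $\E[e^{\beta D}]<\infty$ for some $\beta>0$. Consider the homogeneous Poisson tree with an exponential root TTL of mean $\tau$, leaf TTL $T=K\tau$ and delay $\Delta=D/\sqrt\tau$. Then
\[
\limsup_{\tau\to\infty}\,Tm_\Delta\le1\qquad\text{and}\qquad\liminf_{\tau\to\infty}\,G\ge n\Bigl(1-\frac nK\Bigr)\;.
\]
\end{theorem}

Constant and exponential delays are both covered. For the proof, we realize the root TTL by an independent Poisson process of \emph{ticks} with rate $1/\tau$. A tick evicts the copy at the root, if there is one. Fix $0<\zeta\le1/(16n^2)$ and let $b=\zeta\tau$. We call the tree \emph{aligned} when all leaves hold copies of age at most $b/2$. The first lemma shows that alignment keeps the rounds narrow for a long time.

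\begin{lemma}\label{lem:stay}
Let the root TTL be exponential, $T\ge2\tau$ and $b\ge2$. Let the delay be at most $1$, with mean $\delta>0$, and put $\alpha=\delta/(16n)$. Starting from an aligned state, the probability that one of the first $s$ rounds is wide is at most $(2n^2e^{\alpha b/2}+ns)\,e^{-\alpha b}$.
\end{lemma}

\begin{proof}
For $x\in\mathbb R^n$ define
\[
V(x)=\Bigl(\sum_ie^{\alpha x_i}\Bigr)\Bigl(\sum_je^{-\alpha x_j}\Bigr)=\sum_{i,j}\cosh\bigl(\alpha(x_i-x_j)\bigr)\;.
\]
Suppose that all rounds up to the current one are narrow. Condition on the earlier rounds and on the vector $X$ of request times of the current round. Let $x_*=\min_iX_i$, and let $Y$ be the vector of admission times.

Let $I$ indicate that the root is empty at $x_*$. At least $T-b-1\ge\tau$ time units have passed since the previous round was served, or since the start. Hence $\E[I]\ge1/2$. Let $J$ indicate a tick in $(x_*,x_*+b]$, so that $\E[J]\le\zeta$. Give each leaf an independent delay, to be used if it starts a fetch in this round. Let $\Delta$ be the delay of the first leaf and $\Delta^*$ the largest of the $n$ delays. Both are independent of $(I,J)$, and $\E[\Delta^*]\le n\delta$.

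Put $Y_i^\circ=\max\{X_i,x_*+I\Delta\}$. Passing from $X$ to $Y^\circ$ increases the first factor of $V$ by at most $ne^{\alpha x_*}(e^{\alpha\Delta}-1)$. The second factor is at most $ne^{-\alpha x_*}$, and the first leaf contributes at least a fraction $1/n$ of it. Since $\alpha\Delta\le1$,
\[
V(Y^\circ)\le\Bigl(1-\frac{I\alpha\Delta}{2n}\Bigr)V(X)+2n^2\alpha\Delta\;.
\]
Also $V(Y^\circ)\le V(X)$, because no pairwise distance grows. Any later fetch in the round requires $J=1$, so $Y_i^\circ\le Y_i\le Y_i^\circ+J\Delta^*$. It follows that
\[
V(Y)\le e^{\alpha J\Delta^*}V(Y^\circ)\le V(Y^\circ)+2\alpha J\Delta^*\,V(X)\;.
\]
Taking expectations and using $2\zeta n\le1/(8n)$, we get
\[
\E[V(Y)]\le\Bigl(1-\frac{\alpha\delta}{8n}\Bigr)V(X)+2n^2\alpha\delta=(1-2\alpha^2)V(X)+\frac{n\delta^2}8\;.
\]
The request times $X'$ of the next round are obtained from $Y$ by adding $T$ and independent idle periods. By \eqref{eq:mgf}, $\E[V(X')]\le V(X)+n$. In the first round $\E[V]\le2n^2e^{\alpha b/2}$, and in a wide round $V\ge e^{\alpha b}$. Stopping at the first wide round or at round $s$, and applying Markov's inequality, completes the proof.
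\end{proof}

For $\delta=\tau^{-1/2}$ the exponent $\alpha b$ is a fixed multiple of $\sqrt\tau$. The second lemma shows that the exponent for returning to alignment is of smaller order.

\begin{lemma}\label{lem:return}
In the setting of Theorem~\ref{thm:small}, fix $\gamma>0$ and let $\tau$ be large enough. From every state with no fetch in progress, the tree becomes aligned before $\tau^2$ further fetches start with probability at least $e^{-\gamma\sqrt\tau}$.
\end{lemma}

The proof is in Sect.~\ref{app:return}. Its main step is that groups of leaves follow a volume-expanding flow, so an arbitrarily small perturbation makes two groups merge.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
A \emph{locked phase} starts when the tree is aligned. It ends when a delay larger than $1$ is drawn, or $b$ time units after the start of a wide round, whichever comes first. An \emph{unlocked phase} follows and lasts until the tree is aligned again. All these times are stopping times.

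Rounds in locked phases start at least $T-b$ apart. The number of fetches in the first $b$ time units of a round is at most one plus the number of ticks in that window. Locked phases therefore contribute at most $(1+\zeta)/(T-b)$ to $f$.

Let $\kappa=\min\{\zeta/(64n),\beta/2\}$ and $s=\lfloor e^{\kappa\sqrt\tau}\rfloor$. One of the first $ns$ delays of a phase exceeds $1$ with probability $\mathcal O(se^{-\beta\sqrt\tau})=o(1)$. Apply Lemma~\ref{lem:stay} to the delay $\min\{\Delta,1\}$, whose mean is $(1+o(1))\tau^{-1/2}$. For large $\tau$ we have $s\le e^{\alpha b/2}$. Whatever the past, a locked phase thus lasts at least $s$ rounds with probability at least $1/2$. Hence locked phases start at rate at most $2/((s-1)T)$.

We apply Lemma~\ref{lem:return} with $\gamma=\kappa/2$ repeatedly, restarting at the end of a fetch after each failed attempt. An unlocked phase, including the initial one, then contains $\mathcal O(\tau^2e^{\gamma\sqrt\tau})$ fetches on average. Altogether,
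\[
Tf\le\frac{1+\zeta}{1-\zeta}+\mathcal O\bigl(\tau^2e^{-\kappa\sqrt\tau/2}\bigr)\;.
\]
Let $\tau\to\infty$ and then $\zeta\to0$. The first claim follows from \eqref{eq:fetch}, and the second from Lemma~\ref{lem:zero}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We determined how much an origin delay can help a two-level tree with Poisson requests and deterministic, non-renewing leaf TTLs. For $n\ge3$ leaves, the supremum of the gain is $n$. For identical leaves, the optimal exponent relating the two miss probabilities is $3/2$. In particular, a delay that is negligible compared to the inter-request time and to all TTLs cannot always be dropped from the model. Doing so may overestimate the origin load by a factor close to the number of leaves.

Our examples use a popular object, identical leaves and a root TTL much shorter than the leaf TTL. Their hit probability is close to one with or without delay, so the gain matters for the origin load. They are long-run statements, and our bound on the time to reach alignment in Theorem~\ref{thm:small} is large. It remains open to close the logarithmic gap in Corollary~\ref{cor:tight}, to find the exact constant for two leaves and for deeper trees, and to include delays on the inner links.

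\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:exp}}\label{app:exp}

Drive the systems with and without delay by the same requests and by the same Poisson eviction ticks at each cache. Consider a miss of the zero-delay system. In the delayed system this request is of one of three kinds.
\begin{enumerate}
\item It is a miss. We charge it to itself.
\item It is served by the root. It then lies in a holding period of the root, which contains no root tick and hence at most one zero-delay miss. We charge it to the miss whose fetch opened this period.
\item It is served by its leaf. Since the zero-delay leaf is empty, the leaf has had a tick since its previous request. The delayed leaf admitted its copy after that tick, so the previous request had to wait and was a miss. We charge it to that request.
\end{enumerate}
Each miss of the delayed system is charged at most once in each case.\qed

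\subsection{Proof of Proposition~\ref{prop:deep}}\label{app:deep}

In a deeper tree, a request is served by the nearest cache on its path that holds the object, and all caches below it on the path admit a copy. The request is a miss if there is no such cache. Fix finite request sequences and the delays. Every copy in the delayed system stems from one fetch.

Fix a fetch. Let $I_v$ be the half-open lifetime of the last copy at cache $v$ that stems from it, with $I_v=\emptyset$ if there is none. Let $U_v$ be the union of the $I_u$ over $v$ and its ancestors. We claim that $U_v$ is an interval that begins at the end of the fetch and contains the lifetimes of all copies at $v$ from this fetch. This is clear for the root. For any other cache $v$, the last copy is admitted at a time in the interval of the parent, and all earlier copies have expired by then. The claim follows by induction.

Every hit of the delayed system thus lies in $I_u$ for some fetch and some cache $u$ on its path. Without delay, two misses whose paths contain $u$ are at least one TTL of $u$ apart, so $I_u$ contains at most one of them. If the delayed system has $M$ misses and $F\le M$ fetches, the zero-delay system therefore has at most $M+NF$ misses.\qed

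\subsection{Proof of Corollary~\ref{cor:ph}}\label{app:ph}

In Theorem~\ref{thm:reset}, replace each positive TTL and delay value by an Erlang variable with $k$ phases and the same mean. Replace the delay $0$ by an exponential variable of mean $1/k$. Resets remain regeneration times. Couple the systems through the same requests and the same choices among the three delay values, so that each timer converges almost surely as $k\to\infty$.

In the limit system a cycle is almost surely finite, and no request coincides with the end of a timer started earlier. Hence the length of the cycle and its number of fetches converge almost surely. The residual of an Erlang timer is stochastically smaller than a fresh one. For large $k$, each fetch therefore still ends in a reset with conditional probability at least $\theta'/2$, so the numbers of fetches are uniformly integrable. Applying Fatou's lemma to the cycle lengths gives $\limsup_kf\le(1+\eps)/T$. Inequality \eqref{eq:fetch} continues to hold.

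In the lower bound of Lemma~\ref{lem:zero}, only the term for a leaf's own intervals changes. An interval covers later forwarded requests of its own leaf only if it outlasts the leaf TTL. This has vanishing probability because $b<T$, and the number of requests in the interval has bounded second moment. The term thus tends to zero, and $\liminf_kG\ge(1-5\eps)n$.\qed

\subsection{Proof of Lemma~\ref{lem:return}}\label{app:return}

Suppose that the claim fails along a sequence of values $\tau\to\infty$ and initial states. Put $\delta=\tau^{-1/2}$, $L=\tau/\delta=\tau^{3/2}$ and $\varphi(g)=1-e^{-g}$. Let $X_i(k)$, $k\ge0$, be the times of the forwarded requests of leaf $i$. With $w_i(k)$ the waiting times and $\xi_i(k)$ the idle periods,
\begin{equation}\label{eq:rec}
X_i(k+1)=X_i(k)+w_i(k)+T+\xi_i(k+1)\;.
\end{equation}
Define the rescaled phases
\[
x_i^\tau(t)=\frac{X_i(\lfloor Lt\rfloor)-\lfloor Lt\rfloor(T+1)}{\tau}\;.
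\]
The time $X_i(0)$ is a residual TTL in $[0,T]$ plus one idle period. Along a subsequence, $x^\tau(0)$ therefore converges in probability to a deterministic vector $x(0)$. We view phases on the circle $\mathbb R/K\mathbb Z$ and call a maximal set of leaves with equal phase a \emph{cluster}.

\paragraph{Step 1: A small control merges all clusters.}
Suppose that there are at least two clusters. Let $C^-$ be the cluster that precedes $C$ on the circle, and let $g_C>0$ be the distance from $C^-$ to $C$. Consider the system
\begin{equation}\label{eq:ode}
\dot x_C=\varphi(g_C)/|C|+u_C(t)\;,
\end{equation}
in which clusters merge when they meet. Between merges, the gap vector lies in the open simplex $\{g_C>0,\ \sum_Cg_C=K\}$. For $u=0$ it follows the vector field
\[
\dot g_C=\varphi(g_C)/|C|-\varphi(g_{C^-})/|C^-|\;.
\]
The Jacobian of this field maps into the tangent space of the simplex. The divergence on the simplex is therefore the full trace, which is $\sum_C\varphi'(g_C)/|C|\ge e^{-K}/n$.

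Let $S$ be the set of points whose uncontrolled trajectory stays in the open simplex forever. By Liouville's formula, the flow up to time $t$ multiplies the volume of $S$ by at least $\exp(te^{-K}/n)$. The simplex has finite volume, so $S$ has volume zero.

If $g(0)\notin S$, clusters merge in finite time without control. If $g(0)\in S$, let $g(t)$ be its trajectory, and choose an arbitrarily small vector $d$ with $\sum_Cd_C=0$ and $g(1)+d\notin S$. The path $g(t)+td$, $0\le t\le1$, stays in the open simplex. It solves \eqref{eq:ode} for a continuous control of size $\mathcal O(|d|)$, since $\varphi$ is Lipschitz on $[0,K]$ and every vector with zero sum has the form $(u_C-u_{C^-})_C$. After time $1$ we switch the control off and wait for the merge.

After at most $n-1$ such stages a single cluster remains, at a finite time $t_*$. Give each leaf the control of its cluster, and put $u=0$ after $t_*$. We obtain a deterministic, bounded, piecewise continuous control on $[0,t_1]$, $t_1=t_*+1$, which we may choose so that
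\[
\int_0^{t_1}\sum_iu_i(t)^2\,dt\le\gamma/2\;.
\]

\paragraph{Step 2: A limit equation for the phases.}
Let $\mathbb Q$ be the law under which $\xi_i(k)$ is exponential with mean $1+\delta u_i(k/L)$ for $1\le k\le Lt_1$, with all other variables unchanged. Let $\Gamma_i(k)$ be the time from the preceding forwarded request of any leaf (or from time $0$, if there is none) to $X_i(k)$. We claim that, uniformly on $[0,t_1]$ and in $\mathbb Q$-probability,
\begin{equation}\label{eq:fluid}
x_i^\tau(t)=x_i(0)+\int_0^tu_i+a_i^\tau(t)+o(1)\;,\qquad a_i^\tau(t):=\frac1L\sum_{k<Lt}\varphi\bigl(\Gamma_i(k)/\tau\bigr)\;.
\end{equation}
The time window $[0,2Lt_1T]$ contains $\mathcal O(L)$ forwarded requests. With probability tending to one, it contains all requests in \eqref{eq:fluid} and no delay drawn in it exceeds $1$. We sum \eqref{eq:rec} and treat three contributions.

First, the centered sums of the idle periods have variance $\mathcal O(L)=o(\tau^2)$, and their means give the integral in \eqref{eq:fluid}.

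Second, consider leaves that join a fetch already in progress. Under $\mathbb Q$ an idle leaf requests at rate at most $2$. The expected total waiting time of such leaves is thus at most $2n\E[\Delta^2]$ per fetch, and $\mathcal O(L\delta^2)=o(\tau)$ overall.

Third, consider requests that start a fetch. Condition on all idle periods and reveal the waiting times of the forwarded requests in their time order. The time and the leaf of the next request are then determined. It starts a fetch exactly when a tick falls between the service of the preceding request and its own arrival. If the preceding request waited $w$ and came $\Gamma$ earlier, this has conditional probability $\varphi((\Gamma-w)^+/\tau)$. For $w\le1$ this differs from $\varphi(\Gamma/\tau)$ by at most $1/\tau$. The resulting delay has mean $\delta$ and second moment $\mathcal O(\delta^2)$. The total waiting time of leaf $i$ in its own fetches is therefore $\tau a_i^\tau(t)+\mathcal O(1)$ plus a martingale of variance $\mathcal O(L\delta^2)$. Doob's inequality now gives \eqref{eq:fluid}.

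\paragraph{Step 3: Identification of the limit.}
The functions $a_i^\tau$ are nondecreasing and $1$-Lipschitz up to an error $1/L$. Hence $(x^\tau,a^\tau)$ is tight. Take any subsequential limit $(x,a)$, realized with almost sure uniform convergence. It is Lipschitz and satisfies $\dot x_i=u_i+\dot a_i$ with $\dot a_i\ge0$. For each fixed integer $r$ and $k=\lfloor Lt\rfloor$,
\begin{equation}\label{eq:gaps}
X_i(k)-X_j(k+r)=\tau\bigl(x_i(t)-x_j(t)-rK+o(1)\bigr)\;,
\end{equation}
locally uniformly in $t\in(0,t_1)$. This has two consequences.

(i) Suppose that $x_i-x_j\equiv d\in(0,K)$ modulo $K$. By \eqref{eq:gaps}, $\Gamma_i(k)\le(d+o(1))\tau$, so $\dot a_i\le\varphi(d)\le d$ at almost all such times. For two leaves with the same control, the circular distance $d$ of their phases thus satisfies $\dot d\le d$ almost everywhere. By Gronwall's inequality, once such phases coincide they stay equal.

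(ii) Suppose that the partition into clusters is constant on an open time interval and has at least two parts. By \eqref{eq:gaps}, the leaves of a cluster $C$ forward their requests in groups of width $o(\tau)$. The first request of a group has $\Gamma=(g_C+o(1))\tau$, and the others have $\Gamma=o(\tau)$. Hence $\sum_{i\in C}\dot a_i=\varphi(g_C)$. If the leaves of $C$ share a control, their common phase obeys \eqref{eq:ode}.

Assume that $x$ agrees with the solution from Step~1 at time $0$ or at one of its merge times. Leaves in the same cluster have equal controls from then on, so they stay together by (i). Until two clusters meet, (ii) applies, and \eqref{eq:ode} has a unique solution. Thus $x$ agrees with that solution up to the next merge time. By induction and (i), all phases coincide on $[t_*,t_1]$.

Let $A$ be the event that the tree becomes aligned before $\tau^2$ fetches start. At $t=t_*+1/2$, \eqref{eq:gaps} shows that all leaves forward a request within a window of length $o(\tau)$. Each waits at most $1$, so the tree becomes aligned. By then only $\mathcal O(L)=o(\tau^2)$ fetches have started. Since this holds for every subsequential limit, $\mathbb Q(A)\to1$.

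\paragraph{Step 4: The cost of the control.}
The relative entropy of an exponential law of mean $1+y$ with respect to the unit exponential is $y-\ln(1+y)\le y^2$ for $|y|\le1/2$. Since $L\delta^2=\sqrt\tau$,
\[
\mathrm{KL}(\mathbb Q\,\|\,\Prob)\le\delta^2\sum_i\sum_{k\le Lt_1}u_i(k/L)^2\le\bigl(\gamma/2+o(1)\bigr)\sqrt\tau\;.
\]
The data processing inequality gives $\mathrm{KL}(\mathbb Q\,\|\,\Prob)\ge\mathbb Q(A)\ln(1/\Prob(A))-\ln2$. Hence $\Prob(A)\ge e^{-\gamma\sqrt\tau}$ for large $\tau$ along the subsequence, which is a contradiction.\qed

\end{document}
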